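# Influence Maximization in Dynamic Acyclic Graphs in Polylogarithmic Time: A Walk-Swapping Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a $(1-1/e-\varepsilon)$-approximate seed set under the linear threshold model can be maintained in $\mathrm{poly}(\log n,1/\varepsilon)$ worst-case time per update, in any network that stays acyclic while its edges are inserted, deleted and reweighted. The bound does not depend on the number $k$ of seeds, the degrees, the depth of the network, or the size of the region that an update affects. We obtain it from a sketch that keeps independent random walks of arbitrary length up to date by swapping their suffixes. A search procedure extracts $k$ seeds from such sketches in $k\cdot\mathrm{poly}(\log n,1/\varepsilon)$ time. In contrast, tracking the influence of one prescribed node within a factor of 2 needs polynomial update time under the OMv conjecture.

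## 1 Introduction

Influence maximization [11] asks for $k$ seed users who activate the largest expected number of users. When the network evolves, the seeds must be revised. Yalavarthi and Khan [21] proposed to do this locally: find the region affected by an update, and replace only the seeds inside it. Their N-Family method keeps the greedy guarantee under the MIA model, and is a heuristic under the independent cascade (IC) and linear threshold (LT) models. Its cost grows with the affected region.

Under LT, that region can be most of the network. As a running example, arrange $n$ nodes in $\sqrt n$ layers, and let each node have two in-neighbors of weight $1/2$ in the preceding layer. Influence never decays here. A typical reverse reachable set is a random walk of length $\Theta(\sqrt n)$, and one update can reroute most of it. On a directed path with unit weights, deleting the middle edge changes the influence of $n/2$ nodes by $n/2$ each. Two questions therefore arise.

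- Can long random walks be repaired without being traversed?
- Can good seeds be found without maintaining marginal gains?

We answer both for acyclic networks, such as citation networks and time-stamped interaction graphs.

**Theorem 1.** *Let an $n$-node LT network undergo an oblivious sequence of updates that keeps it acyclic. For every $k$ and $\varepsilon>0$, one can maintain at most $k$ seeds whose influence is at least $(1-1/e-\varepsilon)$ times the optimum, in $\mathrm{poly}(\log n,1/\varepsilon)$ worst-case time per update. Preprocessing takes $(n+m)\,\mathrm{poly}(\log n,1/\varepsilon)$ time for $m$ initial edges. At each update, both guarantees hold with high probability.*

No topological order is given to the algorithm, and the order may change over time.

**Repairing the walks.** We rank the walks at random and let only the best $L$ pass through each node. A rerouted walk takes over the suffix of a worse-ranked walk, then another, and so on. After $O(L\log n)$ swaps the sample has exactly the right distribution again.

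**Finding the seeds.** Nodes where walks get stuck carry much influence, but they may be redundant given the seeds already chosen, and they may hide better nodes behind them. We look behind them by a binary search along walks. The marginal gain is not monotone along a walk, but one of its two factors is a martingale, and this suffices.

**Our contributions.**

- We give a fully dynamic sketch of independent random walks whose update time does not depend on their length (Lemma 2).
- We compute a near-greedy seed set in time nearly linear in $k$, for any $k$ named at query time (Theorem 2). Theorem 1 follows.
- We show that maintaining influence estimates for given nodes cannot achieve this (Proposition 1).

**Table 1.** Dynamic influence maximization. $\tilde O$ hides $\mathrm{poly}(\log n,1/\varepsilon)$.

| Method | Model | Updates | Ratio | Time per update |
|---|---|---|---|---|
| N-Family [21] | MIA | all | $1-1/e$ | grows with the affected region |
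| Peng [15] | IC, LT | insertions | $1-1/e-\varepsilon$ | $\tilde O(k)$ amortized |
| Recomputation [22] | IC, LT | all | $1-1/e-\varepsilon$ | $\tilde O(n+m)$ |
| This paper | acyclic LT | all | $1-1/e-\varepsilon$ | $\tilde O(1)$ worst case |

## 2 Related Work

Kempe et al. [11] introduced the problem and its greedy solution, and Borgs et al. [2] introduced reverse sampling. Seddighin [17] and Zhang [22] recently removed the factor $k$ from the static running time. Acyclic LT networks underlie the LDAG method [3], and Liu and Tao [12] study the static problem on acyclic graphs.

The dynamic methods of [14, 20, 21] have no sublinear bound on their update time. The closest work is that of B. Peng [15], who handles insertions in $\tilde O(k)$ amortized time. He also states $n^{1-o(1)}$ lower bounds under SETH for the fully dynamic problem, for both IC and LT (his Theorems 4.3 and 4.4). By Theorem 1, unless SETH fails, no such bound holds for acyclic LT networks in which in-weights sum to at most 1 and every node may be seeded. We have not re-examined his LT reduction, and we use nothing from it. Layered reductions face a simple obstacle in this model: the influences of the nodes in one layer sum to at most $n$.

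Earlier dynamic random-walk structures [1, 7, 16] pay for each resampled step, so they rely on short walks. Our sketch combines ideas from link–cut trees [19], rank-based reachability sketches [4], the stitching of stored walks [5], and the stack representation of walks [6]. Its cost is bounded by backwards analysis [18]. Reserving some seeds to cut off expensive samples appears in [8, 22], and lazy recomputation in [9].

## 3 Preliminaries

### 3.1 Influence Maximization in Static Graphs

**LT model.** Each edge $uv$ has a weight $w_{uv}\ge0$, with $\sum_u w_{uv}\le1$ for all $v$. A *walk* at $v$ steps to $u$ with probability $w_{uv}$, and otherwise ends in a state $\bot$. In an acyclic network it never repeats a node. By the live-edge characterization [11], the influence of $S\subseteq V$ is
$$\sigma(S)=\sum_{x\in V}\Pr[\text{the walk from }x\text{ visits }S].$$
This function is monotone and submodular. We write $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$, where $k\le n$, so $k\le \mathrm{OPT}\le n$. A *walk order* is an order of $V$ in which every step goes forward.

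**Marginal influence gain.** Given seeds $S$, we end a walk in a state $\top$ as soon as it reaches $S$. The *mass* of an event is the sum of its probabilities over all starting nodes. For nodes and sets outside $S$:

| Symbol | Meaning |
|---|---|
| $f(v)$ | mass of the walks that visit $v$ |
| $\mu(X)$ | mass of the walks that visit $X$ |
| $g(v)$ | probability that the walk from $v$ ends in $\bot$ |

Put $g(\bot)=1$ and $g(\top)=0$. Then $g$ is a martingale along every walk, and
$$MG(S,v):=\sigma(S\cup\{v\})-\sigma(S)=f(v)\,g(v).$$
We say that $X$ *$\theta$-feeds* $v$ if walks of mass at least $\theta f(v)$ visit $v$ and visit $X$ at or before $v$.

**Lemma 1.** *Let $\theta>0$.*

*(a) If $X$ $\theta$-feeds every node of $Y$, then $\mu(Y)\le\mu(X)/\theta$.*

*(b) If the walk from every node of $Y$ visits $X$ with probability at least $\theta$, then $\mu(Y)\le\mu(X)/\theta$.*

*(c) If $g\le1-\theta$ on $Y$, then $\mu(Y)\le\sigma(S)/\theta$.*

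All proofs are in the Appendix.

### 3.2 IM in Dynamic Graphs

The node set is fixed. An *update* inserts, deletes or reweights an edge into a node $v$, and may also rescale all in-weights of $v$. This covers the degree-weighted rule $w_{uv}=1/d_{in}(v)$. A search tree over the in-edges lets us sample a step from $v$ in $O(\log n)$ time.

**Problem 1.** *Given updates that do not depend on the algorithm's random choices and that keep the network acyclic, maintain a near-optimal set of at most $k$ seeds.*

We prove the ratio $1-1/e-O(\varepsilon)$ for $\varepsilon\le1/100$ and then rescale $\varepsilon$. We may assume $\varepsilon\ge1/n$, since otherwise the exact greedy algorithm runs in $\mathrm{poly}(1/\varepsilon)$ time. "W.h.p." means with probability at least $1-n^{-c}$, for any desired constant $c$. Set $L=\lceil c_0\varepsilon^{-2}\ln n\rceil$ for a large constant $c_0$.

We use the following Chernoff bound. If $Y$ is a sum of independent indicators, $\lambda\ge \mathbb EY$ and $0<\eta\le1$, then $\Pr[|Y-\mathbb EY|>\eta\lambda]\le2e^{-\eta^2\lambda/3}$.

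Approximate values of $f$ cannot be maintained cheaply at prescribed nodes.

**Proposition 1.** *Under the OMv conjecture, for no $c>0$ can an algorithm with polynomial preprocessing and $O(n^{1/3-c})$ amortized update time maintain a factor-2 estimate of $\sigma(\{z\})$ for one fixed node $z$ of an acyclic LT network.*

## 4 Approximate Solution: LT Model

We describe the sketch (Section 4.1), use it to find candidates (Section 4.2), and select seeds among them (Section 4.3). Section 4.4 spreads this work over the updates.

### 4.1 Maintaining the Walks

**Definition 1 (Sketch).** A sketch of *capacity* $\Lambda$ gives each node $v$ exactly $\Lambda$ *slots*. Each slot holds an *arrow*, an independent sample of one step from $v$. Each node releases $N\ge\Lambda$ *particles*, with independent uniform ranks in $(0,1)$. A smaller rank is better.

The nodes are treated in walk order. The *arrivals* at $v$ are its own particles and those that followed an arrow to $v$. The best $\Lambda$ arrivals *pass*: they are assigned to the slots by a uniformly random bijection and follow their arrows. The others are *stuck* at $v$. The route of a particle is its *track*.

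We may also add *probes*. These are extra particles of rank 0, and an earlier probe is better than a later one.

**Swapping.** Suppose that a particle $p$ newly arrives at $v_0$. For $j=0,1,\dots$, let $q_j$ be the worst particle passing at $v_j$.

1. If $p$ is worse than $q_j$, then $p$ is stuck at $v_j$, and we stop.
2. Otherwise $p$ takes over the track of $q_j$ from $v_j$ onward, and $q_j$ becomes stuck at $v_j$.
3. If that track ends in $\bot$, we stop. Otherwise it ends at the node $v_{j+1}$ where $q_j$ was stuck, and we continue there.

This procedure adds a probe, or changes an arrow from $\bot$ to a node. Its inverse changes an arrow to $\bot$.

**Lemma 2.** *Let $N\le\mathrm{poly}(n)$. Consider any sequence of arrow changes and probe insertions that is independent of the ranks and bijections and keeps the arrows acyclic.*

*(a) After each operation, the bijections are uniformly distributed given the arrows and ranks.*

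*(b) Each operation takes $O(\Lambda^2\log^2n)$ time w.h.p.*

*(c) In $O(\log n)$ time we can read the owner of a slot, the position of a slot in its track, or the node at a given position of a track. We can also list the nodes where particles of rank at most $\rho$ are stuck, with the numbers of these particles, in $O(\log n)$ time per node.*

For a network update at $v$, we set the arrows of $v$ to $\bot$ and then resample them. By (a), the result is distributed as a newly built sketch. To *seed* a node, we set its arrows to $\bot$ and omit it from the lists in (c). A track that reaches a seed is regarded as ending in $\top$.

At *rate* $r\le N$, the *live* particles are the probes and the particles of rank at most $r/N$. Each node releases $r$ live particles in expectation. Other particles never hinder them. A non-seed node is *blocked* if a live particle is stuck there.

Slots are assigned without looking at their arrows. Hence, if we *complete* each stuck particle's track by an independent walk, the completed tracks are independent walks.

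We need the next lemma in slightly greater generality. A *$\Lambda$-process* consists of independent particles, each absent or placed at a random start, that walk in an acyclic Markov chain. At most $\Lambda$ pass each node, chosen without looking at future steps. Let $s(v)$ be the number stuck at $v$, and let $D=\{v:s(v)>0\}$. For fixed $v$ and $X$, let $\varphi(v)$ and $\varphi(X)$ be the expected numbers of completed tracks that visit $v$ and $X$. Let $\varphi(X\to u)$ be the expected number that visit $u$ and visit $X$ at or before $u$. In a sketch without probes, $\varphi(v)=rf(v)$.

**Lemma 3.** *If $\Lambda\ge L$, then w.h.p.:*

*(a) every $v\in D$ has $\varphi(v)\ge(1-\varepsilon)\Lambda$;*

*(b) every node $u$ has $\varphi(D\to u)\ge\frac12\big[(1-\varepsilon)\varphi(u)-(1+\varepsilon)\Lambda\big]$;*

*(c) every $X\subseteq D$ has $\varphi(X)\ge\frac12\sum_{v\in X}s(v)$.*

Thus the blocked nodes intercept much of the true flow, although they were read off one sample.

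### 4.2 Finding Candidate Seeds

We maintain $\tilde O(1)$ independent sketches. Each stage of a query takes sketches that this query has not yet used, and first seeds the current set $S$ in them. At the end of the query all changes are rolled back.

#### 4.2.1 Removing Heavy Nodes

Let $J=\lceil2\log_2n\rceil$ and $\kappa=432JL^2/\varepsilon$.

**Lemma 4.** *In $\tilde O(k)$ time we can compute, w.h.p., a number $\tau\ge1/3$ and a set $H$ of at most $\varepsilon k$ nodes such that $3k\tau\le\mathrm{OPT}\le\kappa k\tau$, and such that $f\le\kappa\tau$ outside $S$ for every seed set $S\supseteq H$.*

From now on $S\supseteq H$ and $|S|\le k$. Put
$$\gamma=\frac{\varepsilon}{5\kappa},\qquad \ell=\lceil\log_2(n+1)\rceil,\qquad \delta=\frac{\gamma}{3\ell},\qquad L'=\Big\lceil\frac{4\kappa L}{\delta}\Big\rceil .$$
Sketches of capacity $L$ or $L'$ use the least power of two $N>L'$. None of these parameters depends on $k$.

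We estimate $g$ with $\lceil c_0\delta^{-2}\ln n\rceil$ sketches having $\Lambda=N=1$. Insert a probe at $v$ in each, see where it ends, and roll back. A lone probe is never stuck, so each trial is a true walk. The fraction $\hat g(v)$ of trials ending in $\bot$ is a fixed function of these sketches. W.h.p. $|\hat g-g|\le\delta$ at all nodes, and every evaluation takes $\tilde O(1)$ time. On $\bot$ and $\top$ we set $\hat g=g$.

#### 4.2.2 Looking Behind Blocked Nodes

We seek nodes with $f$ at least about $\alpha$ and $g$ at least about $\beta$. At rate $r=L/\alpha$, every blocked node has $f\ge(1-\varepsilon)\alpha$, but the nodes we want need not be blocked.

**Example 1.** Let $y_1,y_2$ each have $f=10\alpha$. Each sends a tenth of its walks to $u$, where $g(u)=1$, and the rest to $S$. Then $u$ has about twice the gain of either $y_i$. Yet only about $L/5$ particles from $y_1,y_2$ reach $u$ at rate $r$.

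The remedy is to restart the lost walks where $g$ becomes large again. Call a node *low* if $\hat g<\beta-3\gamma$. Consider a walk $X_0,X_1,\dots$ that stays in its final state once it ends. Step $i$, for $0<i<2^\ell$, *passes the test* if
$$\hat g(X_i)\ge\beta-\delta-3\delta\,\nu(i),$$
where $2^{\nu(i)}$ is the largest power of two dividing $i$. The definitions give three facts.

- **(F1)** A node with $g\ge\beta$ passes at every step.
- **(F2)** A node that passes has $g\ge\beta-\gamma$.
- **(F3)** A low node has $g<\beta-2\gamma$. Every other node has $g\ge\beta-4\gamma$.

The procedure **Bisect** starts with $(lo,hi)=(0,2^\ell)$. It tests the midpoint, moves $hi$ there if the test is passed, and moves $lo$ there otherwise. When $hi=lo+1$, it returns $X_{hi}$.

**Lemma 5.** *Let $\beta\ge1/(2\kappa)$. Suppose that $i$ is the first step to pass the test and that $X_i$ is a node. Call the rest of the walk* steady *if $g(X_j)\ge g(X_i)-\delta$ for all $j>i$. Given $X_0,\dots,X_i$, it is steady with probability at least $\delta$. If it is steady, it visits no low node, and Bisect returns $X_i$.*

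Set $K=\lceil8L\kappa k/\varepsilon\rceil$, $j_0=\lceil3\gamma^{-1}\ln n\rceil$ and $R=\lfloor2(j_0+2)/\varepsilon\rfloor+1$.

> **Algorithm 1: Search$(S,\alpha,\beta)$**
>
> Set $T=C=\emptyset$ and $r=L/\alpha$. Repeat $R$ times:
>
> 1. Take new sketches $\mathcal A$ (capacity $L$, rate $r$) and $\mathcal B$ (capacity $L'$, rate $r/\delta$).
> 2. If at least $K$ live particles are stuck at non-seeds in $\mathcal A$, return at most $K$ blocked nodes that hold at least $K$ of them.
> 3. For every live track of $\mathcal B$ that visits $T$, run Bisect from its last node in $T$. If the result is a node, insert a probe there in $\mathcal A$.
> 4. Add the blocked nodes of $\mathcal A$ to $C$, and the low ones among them to $T$.
>
> Return $C$.

Let $C(S)$ be the union of the outputs over all $\alpha=(\tau/2)(1+\varepsilon)^i\le\kappa\tau$ with $i\ge0$, and all multiples $\beta$ of $\gamma$ in $[1/(2\kappa),1]$.

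**Lemma 6.** *W.h.p., $C(S)$ is computed in $\tilde O(k)$ time and has the following property. For every $u$ with $MG(S,u)\ge\tau$ there is a set $C_u\subseteq C(S)$, all of whose nodes have gain at least $(1-9\varepsilon)MG(S,u)$, such that $C_u$ $(\varepsilon/2)$-feeds $u$ or $\mu(C_u)\ge\mathrm{OPT}$.*

Intuitively, each unsuccessful round moves the last visit to $T$ past one more descent of $g$, for an $\varepsilon/2$ fraction of the walks into $u$. A bounded martingale has few descents.

### 4.3 Updating the Seed Nodes

#### 4.3.1 Approximation Algorithm

Let $b=\lceil\varepsilon^3k/(4\kappa^2)\rceil$ and $b'=\lceil\varepsilon b\rceil$.

> **Algorithm 2: Query$(k)$**
>
> Compute $\tau$ and $H$, and set $S=H$. Repeat $\lfloor(k-|H|)/b'\rfloor$ times:
>
> 1. Compute $C(S)$.
> 2. Take a new sketch of capacity $L'$ and rate $L/\tau$. For each candidate, list the live tracks that visit it and end in $\bot$.
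> 3. Run $b'$ steps of greedy coverage on these lists, and add the chosen nodes to $S$.
>
> Return $S$.

A query that meets one of the low-probability situations excluded by our lemmas may return any feasible set.

#### 4.3.2 Theoretical Performance Guarantee

**Lemma 7.** *If $\Gamma=\mathrm{OPT}-\sigma(S)\ge\mathrm{OPT}/e$ at the start of an iteration, then w.h.p. the iteration increases $\sigma(S)$ by at least $(1-16\varepsilon)\,b'\Gamma/k$.*

**Theorem 2.** *There is a data structure for acyclic LT networks with $\tilde O(n+m)$ preprocessing time and $\tilde O(1)$ time per update. Given any $k$, it returns a $(1-1/e-\varepsilon)$-approximate seed set in $\tilde O(k)$ time. For oblivious operation sequences, these guarantees hold w.h.p. for each operation.*

### 4.4 Extending to Batch Updates

The in-edges of a seed have no effect on influence. A batch of updates can therefore be neutralized by seeding the updated nodes. So one query per $\Theta(\varepsilon k)$ updates is enough, and we run it in the background. This gives Theorem 1.

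## 5 Conclusions

On acyclic LT networks, the greedy approximation ratio can be maintained up to $\varepsilon$ in polylogarithmic worst-case time, however large the affected region is. The exponent of the logarithm is large. We have not optimized it or implemented the method.

Our proof does not cover networks with cycles. There a walk must stop at its first repeated node, and swapping suffixes does not preserve this rule. That case remains open for polylogarithmic update time, as does the case of adaptive updates.

## A Proof of Lemma 1 and Proposition 1

**Lemma 1.** Let $e(v)$ be the probability that the walk from $v$ does not visit $Y$ again. Splitting by the last visit to $Y$ gives $\mu(Y)=\sum_{v\in Y}f(v)e(v)$. Under (a), the walks that visit $X$ at or before that last visit have mass at least $\sum_{v\in Y}\theta f(v)e(v)$. Hence $\mu(X)\ge\theta\mu(Y)$. For (b) and (c), apply the Markov property at the first visit to $Y$. The walks ending in $\top$ have mass $\sigma(S)$. ∎

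**Proposition 1.** We use the following consequence of the OMv conjecture [10]. After polynomial preprocessing of a Boolean $t\times t$ matrix $M$, no algorithm with error probability at most $1/3$ computes the Boolean products $x^{\mathsf T}My$ for $t$ online pairs $(x,y)$ in total time $O(t^{3-c'})$, for any $c'>0$.

Take nodes $z$, $a_1,\dots,a_t$, $b_1,\dots,b_t$, a hub, and $13t^3$ leaves. Give weight $x_i$ to $za_i$, weight $M_{ij}/t$ to $a_ib_j$, weight $y_j/t$ to the edge from $b_j$ to the hub, and weight 1 to the edges from the hub to the leaves. Each new pair costs at most $2t$ updates.

If $x^{\mathsf T}My=0$, then $\sigma(\{z\})\le3t$. Otherwise the walk from each leaf reaches $z$ with probability at least $t^{-2}$, so $\sigma(\{z\})\ge13t$. A factor-2 estimate separates these cases. Since $n=\Theta(t^3)$, the total time would be $O(t^{3-3c})$. ∎

## B Proof of Lemma 2

Fix the arrows, particles and ranks. A *configuration* is a choice of the bijections, made in walk order. Exactly $\Lambda$ particles pass at every node, so there are $(\Lambda!)^n$ configurations.

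**Swapping is a bijection.** When $p$ takes over a suffix from $q_j$, a passing particle is replaced by a better one at every node of that suffix. So the passing particles are still the best arrivals, and swapping produces a valid configuration. The nodes $v_j$ advance in walk order. Also $q_{j+1}$ is better than $q_j$, because $q_{j+1}$ passed at a node where $q_j$ was stuck.

The old configuration can be recovered from the new one. If $p$ is stuck at $v_0$, simply remove this arrival. Otherwise $q_0$ is the best particle stuck at $v_0$. Given $q_j$, look for the first later node at which $p$ passes and a particle better than $q_j$ is stuck.

- If there is one, it is $v_{j+1}$, and $q_{j+1}$ is the best particle stuck there. Indeed, $q_j$ used to pass at all nodes strictly in between, so everything stuck at them is worse than $q_j$. Return the piece from $v_j$ to $v_{j+1}$ to $q_j$.
- If there is none, return the whole remaining track to $q_j$.

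Thus swapping is an injection between two sets of size $(\Lambda!)^n$, and this procedure is its inverse. Both preserve the uniform distribution. A general arrow change is an inverse swap followed by a swap. This proves (a). It also shows that an inverse swap has the same distribution of the number of steps as the swap that it undoes.

**Number of steps.** Now fix only the arrows, the probes and $v_0$. In the old configuration, define a chain: $q_j$ is the worst particle passing at $v_j$, and $v_{j+1}$ is where $q_j$ is stuck. End the chain when $q_j$ is a probe or reaches $\bot$. Swapping follows a prefix of this chain.

Expose the ordinary particles from worst to best, revealing the identity, rank and slots of each. Suppose that $M$ ordinary particles remain unexposed. Probes count as unexposed throughout. The exposed data determine the number $A(v)$ of unexposed arrivals at $v$: these are its own unexposed particles, together with one for each unexposed slot whose arrow points to $v$. The number of unexposed slots at $v$ is $c(v)=\min(\Lambda,A(v))$.

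For any ranking of the unexposed ordinary particles, choose at each node, in walk order, a bijection from the best $c(v)$ unexposed arrivals to the unexposed slots. Every such choice is consistent with the exposed tracks, and there are $\prod_vc(v)!$ choices for every ranking. So, conditionally on the exposed data, the ranking and these bijections are uniform.

We claim that the next exposed particle occupies any given unexposed slot with conditional probability at most $1/M$. Use induction in walk order, and let the slot be at $v$.

- If $A(v)>c(v)$, the probability is 0, since this particle is the worst unexposed one.
- If $A(v)=c(v)$, each of the $A(v)$ ways to arrive at $v$ has probability at most $1/M$. For an own particle this holds because the ranking is uniform, and for an incoming slot it holds by induction. On arrival the particle takes a uniform one of the $c(v)$ slots.

This proves the claim. So the next exposed particle passes at any given node with probability at most $\Lambda/M$.

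The chain can be followed during the exposure. The particle $q_j$ is the first exposed one that passes at $v_j$, and exposing it reveals $v_{j+1}$. No particle passing at $v_{j+1}$ has been exposed by then. Hence the number $Q$ of ordinary particles in the chain is a sum of indicators whose conditional probabilities are at most $\Lambda/M$, for $M=nN,\dots,1$. Therefore
$$\mathbb E\,e^{Q}\le\exp\big((e-1)\Lambda(1+\ln nN)\big),$$
and $Q=O(\Lambda\log n)$ w.h.p.

**Implementation.** Store each track as a balanced tree of slots supporting split and join, with subtree sizes and with its owner at the root. Store the particles stuck at each node in a tree ordered by rank, also with subtree sizes. Each slot carries the best rank stuck at its node, and the track trees keep subtree minima of these values. A global tree orders the non-seed nodes by the same values. This gives (c).

One step of a swap or of its inverse reads the owners of $O(\Lambda)$ slots, changes the values of $O(\Lambda)$ slots, and performs $O(1)$ searches, splits and joins. It costs $O(\Lambda\log n)$, which gives (b). ∎

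## C Proof of Lemma 3

Let $h(x,v)$ be the probability that the walk from $x$ visits $v$, with $h(v,v)=1$, and put $d(v)=\sum_xs(x)h(x,v)$. Let $Y(v)$ count the completed tracks that visit $v$. Let $Y'(v)$ count those among them that were stuck at or before $v$. Then $Y(v)-\Lambda\le Y'(v)\le Y(v)$.

The variable $Y(v)$ is a sum of independent indicators with mean $\varphi(v)$. Given the tracks, $Y'(v)$ is a sum of independent indicators with mean $d(v)$. So w.h.p., at every node,
$$|Y-\varphi|\le\tfrac\varepsilon4\max(\varphi,\Lambda),\qquad |Y'-d|\le\tfrac\varepsilon4\max(d,\Lambda).$$
A node of $D$ has $Y>\Lambda$, which gives (a). Together with (a), these inequalities give
$$d(v)\le2\varphi(v)\quad(v\in D),\qquad d(u)\ge(1-\varepsilon)\varphi(u)-(1+\varepsilon)\Lambda\quad(\text{all }u).$$

Let $e(v,u)$ be the probability that the walk from $v$ visits $u$ and meets no node of $D$ after $v$, up to and including $u$. Every completion starts in $D$. Splitting by the last node of $D$ gives
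$$d(u)=\sum_{v\in D}d(v)e(v,u)\le2\sum_{v\in D}\varphi(v)e(v,u)=2\varphi(D\to u).$$
This proves (b).

For (c), put $d_X(v)=\sum_{x\in X}s(x)h(x,v)\le d(v)$, and let $e(v)$ be the probability of not visiting $X$ after $v$. Then
$$\sum_{x\in X}s(x)=\sum_{v\in X}d_X(v)e(v)\le2\sum_{v\in X}\varphi(v)e(v)=2\varphi(X).\qquad∎$$

## D Proof of Lemma 4

**The scale.** Take a sketch of capacity $L$ with no seeds. Try as rates the powers of two, from one just below $1/(2n)$ up to $N$. Let $r^*$ be the first rate at which at least $k$ live particles are stuck. It exists because at rate $N>L$ every node is blocked. Each test reads at most $k$ nodes.

At rate $r^*$, some set $X$ of at most $k$ nodes holds at least $k$ stuck particles. Lemma 3(c) gives $\mathrm{OPT}\ge\sigma(X)\ge k/(2r^*)$. Since $\mathrm{OPT}\le n$, the rate $r^*$ is not the smallest one tried.

Fix an optimal set $O$. At rate $r^*/2$, at most $k+kL$ live completed tracks visit $O$, since each is stuck somewhere or passes at a node of $O$. By the Chernoff bound and a union bound over the rates, their number is at least $r^*\mathrm{OPT}/4-L/2$. So $\mathrm{OPT}\le12kL/r^*$. Setting $\tau=\frac13\max(1,1/(2r^*))$ gives
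$$3k\tau\le\mathrm{OPT}\le72Lk\tau\le\kappa k\tau .$$

**The set $H$.** Start with $H=\emptyset$ and put $r_1=\varepsilon/(216JL\tau)$. Repeat $J$ times: seed $H$ in a new sketch of capacity $L$, and add its blocked nodes at rate $r_1$ to $H$.

Suppose that a round had at least $k_0=\lfloor\varepsilon k/J\rfloor+1$ blocked nodes. We have $k_0\le k$. By Lemma 3(c), any $k_0$ of them form a set $X$ with
$$\sigma(X)\ge\mu(X)\ge k_0/(2r_1)>108Lk\tau>\mathrm{OPT},$$
which is impossible. Hence $|H|\le\varepsilon k$, and the time is $\tilde O(k)$.

By Lemma 3(b), a round with blocked set $D$ replaces $f(u)$, for $u\notin D$, by
$$f(u)-\varphi(D\to u)/r_1\le0.55f(u)+0.55L/r_1 .$$
Initially $f\le n$. After $J$ rounds, $f\le1+1.23L/r_1\le2L/r_1=\kappa\tau$. Further seeds only decrease $f$. ∎

## E Proof of Lemma 5

Let $g_0=g(X_i)$. By (F2), $g_0\ge\beta-\gamma>\delta$. Stop the martingale $g$ when it first falls below $g_0-\delta$, or when the walk ends. If $p$ is the probability that the rest of the walk is steady, optional stopping gives $g_0\le(1-p)(g_0-\delta)+p$. Hence $p\ge\delta$. A steady walk keeps $g\ge\beta-2\gamma$, so by (F3) it visits no low node.

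While $i$ lies strictly inside $(lo,hi)$, consider the midpoint $j$.

- If $j<i$, it fails the test.
- If $j=i$, it passes.
- If $j>i$, then $\nu(j)\ge\nu(i)+1$, because the midpoint of a dyadic interval has the unique largest $\nu$ in its interior. Steadiness gives
$$\hat g(X_j)\ge\hat g(X_i)-3\delta\ge\beta-\delta-3\delta\,\nu(j),$$
so it passes.

Thus $hi$ eventually equals $i$. All later midpoints are smaller than $i$ and fail. ∎

## F Proof of Lemma 6

Condition on $\hat g$. In each round, $\mathcal A$ and $\mathcal B$ are independent of $S$, $T$ and $\hat g$, and the probe positions are independent of $\mathcal A$. We have $r\le2L/\tau\le6L$, so all rates are at most $N$.

**Running time.** In $\mathcal B$ we have $\varphi\le(r/\delta)\kappa\tau\le L'/2$. By Lemma 3(a), no node is blocked, so the live tracks are complete walks. Those that visit $T$ are found by reading the slots of $T$.

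By (F3) and Lemma 1(c), $\mu(T)\le\mathrm{OPT}/(2\gamma)$. So w.h.p. a round inserts $\tilde O(k)$ probes, whatever the size of $T$.

A probe adds at most one to the number of live particles stuck at non-seeds. Indeed, during swapping, each displaced live particle after the first takes the place of its predecessor among the stuck particles, and the probe takes the place of the last. So Step 4 lists at most $K+\tilde O(k)=\tilde O(k)$ nodes. There are $\tilde O(1)$ rounds and $\tilde O(1)$ pairs $(\alpha,\beta)$.

**Choice of parameters.** Fix $u$ with $f(u)g(u)\ge\tau$. Then $f(u)\ge\tau$ and $g(u)\ge1/\kappa$. Choose the largest grid values with $(1+6\varepsilon)\alpha\le f(u)$ and $\beta\le g(u)$. They satisfy
$$\alpha\ge(1-7\varepsilon)f(u),\qquad\beta-4\gamma\ge(1-\varepsilon)g(u).\tag{1}$$

**Case 1: Search returns in Step 2.** Let $X$ be the returned set. Lemma 3 gives $f\ge(1-\varepsilon)\alpha$ on $X$, and $\mu(X)\ge K/(2r)\ge2\,\mathrm{OPT}/\varepsilon$. By Lemma 1(c), the nodes with $g<1-\varepsilon$ have $\mu\le\mathrm{OPT}/\varepsilon$. Let $C_u$ consist of the other nodes of $X$. Then $\mu(C_u)\ge\mathrm{OPT}$, and each of these nodes has gain at least $(1-\varepsilon)^2\alpha\ge(1-9\varepsilon)MG(S,u)$.

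**Case 2: Search completes all rounds.** The events below are defined as if Step 2 were omitted, so we do not condition on its outcome. Consider one round, with its set $T$.

*Awake walks.* A walk starts *awake*. Whenever it visits $T$, it is asleep at that node and its step counter is reset to 0. A sleeping walk *wakes* at the first later step that passes the test. Nodes of $T$ never pass, by (F2) and (F3).

Let $\omega(x)$ be the mass of walks that wake at the node $x$, and let $a(v)$ be the mass that visit $v$ while awake. Then $a\le f$, and $a(u)=f(u)$ by (F1). By the strong Markov property, the awake periods have the same total mass distribution as walks that are stopped on reaching $T$ and are started with intensity $1+\omega(x)$ at each $x\notin S\cup T$.

*Selecting probes.* For a particle of $\mathcal B$, let $E_x$ be the event that it is live, and its completed track wakes at $x$ and is steady afterwards. By Lemma 5, such a track does not return to $T$. So the events $E_x$ are disjoint for different $x$, and on $E_x$ this particle places its probe at $x$.

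Summed over the particles, the probability of $E_x$ is at least $(r/\delta)\,\omega(x)\,\delta=r\omega(x)$. Thin these probes independently, so that the expected number kept at $x$ is exactly $r\omega(x)$. This is only for the analysis.

Take the kept probes together with the ordinary live particles of $\mathcal A$ that start outside $S\cup T$. Run an $L$-process for them in the chain that stops on reaching $T$. Its particles are independent, and it has $\varphi=ra$. Let $D^*$ be its blocked set.

*Coupling.* Given the starting points, the stuck counts of either process can be generated as follows. Give each node a stack of $L$ independent steps. When $j$ particles pass there, they use the first $j$ steps. Use the same stacks for both processes. By induction in walk order, every node outside $S\cup T$ has at least as many live arrivals in $\mathcal A$ as in the smaller process. Hence all nodes of $D^*$ are blocked in $\mathcal A$ and enter $C$.

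Since $\varphi(u)=rf(u)\ge(1+6\varepsilon)L$, Lemma 3(b) gives $\varphi(D^*\to u)\ge\varepsilon rf(u)$. Split $D^*$ into its low nodes and the rest. One of the following holds.

- **(i)** The rest $(\varepsilon/2)$-feeds $u$. Its nodes have $f\ge a\ge(1-\varepsilon)\alpha$ by Lemma 3(a), and $g\ge\beta-4\gamma$ by (F3). By (1), they form the required set $C_u$.
- **(ii)** Walks of mass at least $(\varepsilon/2)f(u)$ visit a low node of $D^*$ and then $u$, within one awake period. These low nodes enter $T$.

*Alternative (ii) cannot hold in every round.* The number of *descents* of a sequence of nodes is the largest $j$ for which it has a subsequence $x_1,y_1,\dots,x_j,y_j$ with $g(x_i)\ge\beta-\gamma$ and $g(y_i)<\beta-2\gamma$ for all $i$.

For a walk that visits $u$, let $\Psi$ be the number of descents between its last visit to $T$ before $u$ and $u$. If there is no such visit, count descents from its start and add 1. For all other walks let $\Psi=0$. Let $\Phi$ be the sum of $\mathbb E\Psi$ over all starting nodes.

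Enlarging $T$ never increases $\Psi$. Each walk in (ii) loses at least 1. Either it had not visited $T$ before $u$, or it woke at a node with $g\ge\beta-\gamma$ and later visited a low node that is now in $T$. So (ii) lowers $\Phi$ by at least $(\varepsilon/2)f(u)$.

It remains to bound $\Phi$ for $T=\emptyset$. Between two descents, the nonnegative martingale $g$ must climb from below $\beta-2\gamma$ to at least $\beta-\gamma$. This has conditional probability at most $(\beta-2\gamma)/(\beta-\gamma)\le1-\gamma$. So a walk has more than $j_0$ descents with probability at most $n^{-3}$. As $\Psi\le n$ and $f(u)\ge1$, initially
$$\Phi\le(j_0+1)f(u)+1\le(j_0+2)f(u).$$
Since $\Phi\ge0$, alternative (ii) occurs at most $2(j_0+2)/\varepsilon<R$ times. Hence (i) holds in some round. ∎

## G Proof of Lemma 7

**The candidates contain a good batch.** Note that $\tau\le(1-\varepsilon)\Gamma/k$, because $\Gamma\ge3k\tau/e$. Let $O$ be optimal, and let $U$ consist of the nodes of $O$ with gain at least $(1-\varepsilon)\Gamma/k$. By submodularity,
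$$\mu(U)\ge\sigma(S\cup U)-\sigma(S)\ge\varepsilon\Gamma .$$
Let $C^*=\bigcup_{u\in U}C_u$. Its nodes have gain at least $(1-10\varepsilon)\Gamma/k$. By Lemmas 6 and 1(a),
$$\mu(C^*)\ge\min\big(\mathrm{OPT},\tfrac\varepsilon2\mu(U)\big)\ge\varepsilon^2k\tau/2 .$$

Put $\theta=\varepsilon/\kappa$. We build $Y\subseteq C^*$ one node at a time. Suppose $|Y|<b$. Exclude every node that $Y$ $\theta$-feeds, and every node whose walk visits $Y$ with probability at least $\theta$. By Lemma 1, the excluded set has
$$\mu\le2\mu(Y)/\theta\le2(b-1)\kappa^2\tau/\varepsilon<\varepsilon^2k\tau/2 .$$
So some $v\in C^*$ is not excluded. It satisfies
$$MG(S\cup Y,v)\ge MG(S,v)-2\theta f(v)\ge MG(S,v)-2\varepsilon\tau\ge(1-12\varepsilon)\Gamma/k,$$
and we add it to $Y$. Write $F(X)=\sigma(S\cup X)-\sigma(S)$. We end with $|Y|=b$ and $F(Y)\ge(1-12\varepsilon)b\Gamma/k$.

**Greedy finds part of it.** The sketch in Step 2 has $\varphi\le\kappa L\le L'/2$, so w.h.p. it has no blocked node. Let $\hat F(X)$ be $\tau/L$ times the number of its live tracks that visit $X$ and end in $\bot$. Apply the Chernoff bound, with a union bound over the at most $n^{j}$ sets of each size $j$. W.h.p., for all $X\subseteq V\setminus S$,
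$$|\hat F(X)-F(X)|\le\varepsilon\max\big(F(X),|X|\tau\big).$$
In particular $\hat F(Y)\ge(1-13\varepsilon)b\Gamma/k$.

For a monotone submodular function, $b'$ greedy steps achieve at least a $1-(1-1/b)^{b'}$ fraction of the value of any $b$ candidates [13]. Since $b'-1<\varepsilon b$, this fraction is at least $(1-\varepsilon)b'/b$. So the chosen set $Y'$ has $\hat F(Y')\ge(1-14\varepsilon)b'\Gamma/k$. Therefore $F(Y')\ge(1-16\varepsilon)b'\Gamma/k$. ∎

## H Proof of Performance Guarantee

**Theorem 2.** Algorithm 2 makes at most $k/b'\le4\kappa^2/\varepsilon^4=\tilde O(1)$ iterations. So the number of sketches it needs is $\tilde O(1)$ and can be fixed independently of $k$. After one topological sort, each sketch is built in $\tilde O(n)$ time. A network update costs $\tilde O(1)$ by Lemma 2.

Queries are rolled back. Hence, at the start of any query, the sketches are independent and distributed as newly built ones for the current network. Each sketch is seeded with a set determined by other sketches, so Lemmas 2–7 apply. Seeding, searching and greedy coverage take $\tilde O(k)$ time per iteration.

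The output has at most $k$ nodes. The number of iterations times $b'$ is at least $k-|H|-(b'-1)\ge(1-2\varepsilon)k$. By Lemma 7, the final gap $\mathrm{OPT}-\sigma(S)$ is either below $\mathrm{OPT}/e$ or at most
$$e^{-(1-16\varepsilon)(1-2\varepsilon)}\,\mathrm{OPT}\le(1/e+18\varepsilon)\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ completes the proof. ∎

**Theorem 1.** If $\varepsilon k<2$, run a query after every update. Otherwise divide the updates into phases of length $p=\lfloor\varepsilon k/2\rfloor$.

During phase $i$, feed the updates of phase $i-1$ to the data structure, and then run a query with budget $k-2p$. This is $\tilde O(k)$ work, which we spread over the phase at $\tilde O(1)$ per update. The answer $S$ refers to the network at the start of phase $i$.

During phase $i+1$, output $S\cup X$, where $X$ is the set of nodes whose in-weights have changed since the start of phase $i$. Then $|X|\le2p$, so the output is feasible. Its list is prepared in the background and installed by changing one pointer. The first phase uses an answer computed during preprocessing.

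The old and current networks give the same influence to every set containing $X$. Write $\mathrm{OPT}(j)$ for the optimum with budget $j$. By submodularity, $\mathrm{OPT}(j)/j$ is nonincreasing. Therefore
$$\mathrm{OPT}_{\rm now}(k)\le\mathrm{OPT}_{\rm old}(k+2p)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}_{\rm old}(k-2p).$$
On the other hand,
$$\sigma_{\rm now}(S\cup X)=\sigma_{\rm old}(S\cup X)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}_{\rm old}(k-2p).$$
The ratio is at least $1-1/e-3\varepsilon$, and rescaling $\varepsilon$ proves the theorem. ∎
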